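# Gradient systems without trajectories and the Osgood threshold for lower regular functions on Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subgradient flow of a primal lower nice function on a Hilbert space exists without any compactness assumption. We show that this can fail at every initial point for $s$-lower regular functions with $0<s<1$. On each infinite-dimensional Hilbert space there is a function $f$, of class $C^{1,s}$ for all $s<1$, such that $\dot x=-\nabla f(x)$ has no solution on any interval. If the space is also separable, all nonconstant trajectories of any real analytic function can be destroyed by an arbitrarily small $C^{1,s}$ perturbation. For a concave modulus $\omega$, we deduce that in infinite dimensions all $\omega(\cdot)$-lower regular functions have a local flow if and only if $\int_0^1dr/\omega(r)=+\infty$. The same threshold holds for sweeping processes driven by Lipschitz moving sets with the corresponding regularity.

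**Keywords.** Lower regular function, hypomonotonicity, gradient flow, Peano theorem, Osgood condition, sweeping process, subsmooth set

## 1 Introduction

For a proper lower semicontinuous convex function $f$ on a Hilbert space $H$, the evolution problem

$$\dot x(t)\in-\partial f(x(t)),\qquad x(0)=x_0\in\operatorname{dom}f, \tag{1.1}$$

has a unique solution; see H. Brezis [4]. No compactness is needed, because the monotonicity of $\partial f$ forces approximate solutions to form a Cauchy sequence. M. Degiovanni, A. Marino and M. Tosques [7] carried this principle beyond convexity. S. Marcellin and L. Thibault [17] developed it for the primal lower nice functions of R.A. Poliquin [19]; see [13] for recent work on that class. Similarly, the sweeping process of J.J. Moreau [18] is well posed for prox-regular sets [6]. For less regular data, the general existence theorems known to us assume some compactness: see [1, 20] for functions, and [11, 14] for the subsmooth sets of [2].

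I. Kecis and L. Thibault [15] call $f$ *$s$-lower regular* on an open convex set $\mathcal O$ when

$$f(y)\ge f(x)+\langle v,y-x\rangle-c(1+\|v\|)\|y-x\|^{1+s}$$

for all $x,y\in\mathcal O$ and all Clarke subgradients $v$ of $f$ at $x$. The case $s=1$ is the primal lower nice property. They proved that the characterization by hypomonotonicity of the subdifferential persists for every $s>0$, and they proposed replacing $\|y-x\|^s$ by a general modulus $\omega(\|y-x\|)$. This raises the question of how much of the existence theory for (1.1) persists as well.

For general vector fields the situation is understood. Peano's theorem fails in $c_0$ (J. Dieudonné [8]) and in Hilbert space (J.A. Yorke [23]). A.N. Godunov [10] found a continuous equation in Hilbert space with no solution at all. S.A. Shkarin [22] obtained such equations with a prescribed non-Osgood modulus, and P. Hájek and M. Johanis [12] treated autonomous equations on a large class of Banach spaces. To our knowledge, none of these fields is a gradient. A gradient has a variational structure, so one could still hope for solutions from a dense set of initial points, just as Ekeland's principle produces minimizers after a small perturbation.

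We show that there may be no solution from any point. Let $\omega$ be a concave modulus with $\int_0^1dr/\omega(r)<+\infty$, and let $H$ be separable and infinite-dimensional. Let $f$ be a $C^\infty$ function such that each point has a neighborhood on which every derivative of $f$ is bounded. Our main result, Theorem 3.1, provides an arbitrarily small $C^{1,\omega}$ function $h$ such that *every gradient trajectory of $f+h$ is constant*. If $f$ has no critical point, then $f+h$ has no trajectory at all.

Theorem 4.1 then identifies the exact threshold. For concave moduli on any infinite-dimensional Hilbert space, Osgood's condition is necessary and sufficient for the local solvability of (1.1) in the class of $\omega(\cdot)$-lower regular functions. The same holds for Lipschitz sweeping processes. In particular, compactness cannot simply be dropped from the existence theory of subsmooth sweeping processes, even for a $C^{1,s}$ domain translated at constant speed.

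As in the classical counterexamples, a solution is prevented from existing by amplifying its arbitrarily small components. The new point is to do this with gradient flows, for all states simultaneously. We use commutators of flows, as in geometric control theory, together with an averaging over symmetric matrices of large size. The averaging was suggested by the instability of random potential flows in high dimensions [16].

Section 2 fixes the notation. The construction occupies Section 3. Section 4 proves the sufficiency of Osgood's condition, by an adaptation of the usual discretization, and concludes with the characterization.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space identified with its dual, and $\mathbb B$ is its closed unit ball. We write $\partial_Cf$ for the Clarke subdifferential and $N^C(S,x)$ for the Clarke normal cone. Fréchet subgradients are Clarke subgradients, and $\partial_C(f+g)\subset\partial_Cf+\partial_Cg$ when $g$ is locally Lipschitz [5].

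We use Ekeland's principle [9] in the following form. Let $\varphi$ be lower semicontinuous and bounded below on a closed set $S$, let $y\in S$ with $\varphi(y)<+\infty$, and let $\tau>0$. Then some $x\in S$ with $\varphi(x)\le\varphi(y)$ minimizes $\varphi+\tau\|\cdot-x\|$ over $S$.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,+\infty)\to[0,+\infty)$ that vanishes exactly at $0$. It satisfies

$$\omega(r)\min\{1,t/r\}\le\omega(t),\qquad \omega(Lt)\le L\omega(t)\qquad(r>0,\ t\ge0,\ L\ge1). \tag{2.1}$$

We call $\omega$ an *Osgood modulus* if $\int_0^1dr/\omega(r)=+\infty$, and we put $\Omega(t):=t\omega(t)$.

**Definition 2.1.** Following [15], a function $f:H\to\mathbb R\cup\{+\infty\}$ is *$\omega(\cdot)$-lower regular* on an open convex set $\mathcal O$ meeting $\operatorname{dom}f$ if it is lower semicontinuous on $\mathcal O$ and, for some $c\ge0$,

$$f(y)\ge f(x)+\langle v,y-x\rangle-c(1+\|v\|)\Omega(\|y-x\|) \tag{2.2}$$

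whenever $x,y\in\mathcal O$ and $v\in\partial_Cf(x)$. A nonempty closed set $S$ is *$\omega(\cdot)$-regular with coefficient $c$* if

$$\langle v,y-x\rangle\le c\|v\|\Omega(\|y-x\|)\quad\text{for all }x,y\in S,\ v\in N^C(S,x). \tag{2.3}$$

Such sets are uniformly subsmooth.

We denote by $C^{1,\omega}(H)$ the space of $C^1$ functions $h$ for which

$$[\nabla h]_\omega:=\sup_{x\ne y}\frac{\|\nabla h(x)-\nabla h(y)\|}{\omega(\|x-y\|)}<+\infty,$$

and we set $\|h\|_{1,\omega}:=\sup|h|+\sup\|\nabla h\|+[\nabla h]_\omega$. By the mean value theorem, every function in $C^{1,\omega}(H)$ is $\omega(\cdot)$-lower regular on $H$.

A mapping is *of class $C_b^\infty$* on an open set if it is $C^\infty$ and it and each of its derivatives are bounded there. It is *locally $C_b^\infty$* if this holds on some neighborhood of each point. Continuous polynomials are locally $C_b^\infty$, and so are real analytic functions, by the Cauchy estimates.

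A *trajectory* of $f$ is an absolutely continuous curve $x$, defined on a compact interval of positive length, with $\dot x(t)\in-\partial_Cf(x(t))$ almost everywhere. If $f$ is $C^1$, this means that $x$ is a $C^1$ solution of $\dot x=-\nabla f(x)$.

## 3 Gradient systems without trajectories

For an integer $d$ to be chosen later, let $E:=L^2((0,1);\mathbb R^d)$. For $z\in E$ and $u\in[0,1]$ put

$$m_z(u):=\int_0^u|z(v)|^2\,dv,\qquad \|z\|_u:=m_z(u)^{1/2}.$$

Thus $\|\cdot\|_u$ is a seminorm dominated by $\|\cdot\|$, and $\|z\|_u\to0$ as $u\downarrow0$. For every continuous function $\phi$, the chain rule gives

$$\int_0^1|z|^2\phi(m_z)\,du=\int_0^{\|z\|^2}\phi(t)\,dt. \tag{3.1}$$

Let $\mathcal D$ be the space of $C^\infty$ functions on $\mathbb R$ with compact support in $(0,1)$. For $\chi\in\mathcal D$, define $\widetilde\chi\in\mathcal D$ by $\widetilde\chi(t):=(t\chi(t))'$. For a symmetric $d\times d$ matrix $M$, define

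$$g_{M,\chi}(z):=\frac12\int_0^1\langle Mz(u),z(u)\rangle\,\chi(m_z(u))\,du.$$

Finally, let $M_1,\dots,M_n$ list the matrices $e_ie_i^{T}$ and $(e_ie_k^{T}+e_ke_i^{T})/\sqrt2$, $i<k$, where $(e_i)$ is the canonical basis of $\mathbb R^d$. A direct computation gives

$$\sum_j|M_j\xi|^2=\frac{d+1}2|\xi|^2,\qquad \sum_j\langle M_j\xi,\xi\rangle^2=|\xi|^4\qquad(\xi\in\mathbb R^d). \tag{3.2}$$

What matters below is that the first sum grows with $d$ and the second does not.

**Lemma 3.1.** *Let $\chi,\psi\in\mathcal D$.*

*(a) The function $g_{M,\chi}$ is of class $C_b^\infty$ on $E$. If $\|z\|_u\ge1$, then $\nabla g_{M,\chi}(z)$ vanishes almost everywhere on $(u,1)$.*

*(b) $\langle z,\nabla g_{M,\chi}(z)\rangle=2g_{M,\widetilde\chi}(z)$ for all $z\in E$.*

*(c) There is a constant $C(\chi,\psi)$, independent of $d$, such that whenever $\|z\|\ge1$,*

$$\Big|\sum_j\langle\nabla g_{M_j,\chi}(z),\nabla g_{M_j,\psi}(z)\rangle-\frac{d+1}2\int_0^1\chi\psi\,dt\Big|\le C(\chi,\psi).$$

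**Proof.** (a) The maps $z\mapsto m_z\in C[0,1]$ and $z\mapsto\langle Mz(\cdot),z(\cdot)\rangle\in L^1(0,1)$ are continuous quadratic maps. Composition with $\chi$ is a $C_b^\infty$ map of $C[0,1]$ into itself. Hence $g:=g_{M,\chi}$ is $C^\infty$, and $g$ and its derivatives are bounded on bounded sets.

If $\|z\|>2$, choose $u$ with $\|z\|_u=2$, and let $P$ be multiplication by the indicator function of $(0,u)$. Near $z$ we have $\|\cdot\|_u>1$, hence $g=g\circ P$. Since $\|Pz\|=2$, the bounds on the closed ball of radius $2$ hold on all of $E$.

Differentiation and Fubini's theorem give

$$\nabla g_{M,\chi}(z)=\chi(m_z)Mz+S_\chi z,\qquad S_\chi(u):=\int_u^1\langle Mz,z\rangle\chi'(m_z)\,dv. \tag{3.3}$$

Both coefficients vanish where $m_z\ge1$, which proves the second assertion.

(b) Differentiate $\lambda\mapsto g_{M,\chi}(\lambda z)$ at $\lambda=1$, using $m_{\lambda z}=\lambda^2m_z$.

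(c) Put $\alpha_M:=\int_{\{m_z<1\}}|\langle Mz,z\rangle|\,du$. Then $|S_\chi|\le\|\chi'\|_\infty\alpha_M$, and $S_\chi=0$ outside $\{m_z<1\}$. Moreover $\int_{\{m_z<1\}}|z|^2\,du\le1$. Expanding the scalar product with (3.3), we obtain

$$\Big|\langle\nabla g_{M,\chi}(z),\nabla g_{M,\psi}(z)\rangle-\int_0^1|Mz|^2(\chi\psi)(m_z)\,du\Big|\le C(\chi,\psi)\,\alpha_M^2,$$

where $C(\chi,\psi):=\|\chi\|_\infty\|\psi'\|_\infty+\|\chi'\|_\infty\|\psi\|_\infty+\|\chi'\|_\infty\|\psi'\|_\infty$. By Minkowski's integral inequality and (3.2),

$$\Big(\sum_j\alpha_{M_j}^2\Big)^{1/2}\le\int_{\{m_z<1\}}|z|^2\,du\le1.$$

Summing over $j$ and using (3.2) and (3.1) gives (c). $\square$

The next lemma is the core of the construction. It provides a single time-dependent potential that takes $\|z\|_u$ from at least $2$ to at least $4$, for every $z$ and every $u$.

**Lemma 3.2.** *There exist an integer $d$, a real $\eta>0$, and a function $G$ of class $C_b^\infty$ on $\mathbb R\times E$, vanishing for $t$ outside a compact subset of $(0,1)$, with the following property. If a $C^1$ curve $z:[0,1]\to E$ satisfies*

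$$\|\dot z(t)-\nabla_zG(t,z(t))\|\le\eta\qquad(0<t<1), \tag{3.4}$$

*then for every $u\in[0,1]$,*

$$\|z(0)\|_u\ge2\ \Longrightarrow\ \|z(1)\|_u\ge4.$$

**Proof.** *Step I.* Fix a nonzero $\chi\in\mathcal D$ and put $\psi(t):=t\chi(t)$, so that $\chi\widetilde\psi-\psi\widetilde\chi=t\chi^2$. Set

$$X_j:=\nabla g_{M_j,\chi},\qquad Y_j:=\nabla g_{M_j,\psi},\qquad Q(z):=\|z\|^2.$$

A vector field $X$ acts on functions by $XA:=\langle X,\nabla A\rangle$. By Lemma 3.1(b),

$$X_jQ=4g_{M_j,\widetilde\chi},\qquad Y_jQ=4g_{M_j,\widetilde\psi}. \tag{3.5}$$

Lemma 3.1(c) therefore yields, for $\|z\|\ge1$,

$$\sum_j(X_jY_jQ-Y_jX_jQ)(z)\ge2(d+1)\int_0^1t\chi(t)^2\,dt-4C(\chi,\widetilde\psi)-4C(\psi,\widetilde\chi).$$

We fix $d$ so large that the right-hand side is at least $1$.

*Step II.* Let $\Psi_\varepsilon(z)$ be the point reached from $z$ by following in turn, each for time $\varepsilon$, the flows of

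$$X_1,\ Y_1,\ -X_1,\ -Y_1,\ \dots,\ X_n,\ Y_n,\ -X_n,\ -Y_n.$$

Call these fields $Z_1,\dots,Z_{4n}$. By (3.5) and Lemma 3.1(a), all iterated derivatives of $Q$ of positive order along them are bounded on $E$. Applying Taylor's formula to the flows, from the last to the first, we get

$$Q\circ\Psi_\varepsilon=Q+\varepsilon\sum_iZ_iQ+\varepsilon^2\Big(\frac12\sum_iZ_iZ_iQ+\sum_{i<k}Z_iZ_kQ\Big)+O(\varepsilon^3),$$

uniformly on $E$. Each group of four fields sums to zero, so this reduces to

$$Q\circ\Psi_\varepsilon=Q+\varepsilon^2\sum_j(X_jY_jQ-Y_jX_jQ)+O(\varepsilon^3).$$

Fix $\varepsilon>0$ so small that $Q(\Psi_\varepsilon(z))\ge Q(z)+\varepsilon^2/2$ whenever $\|z\|\ge1$, and that the path from any $z$ to $\Psi_\varepsilon(z)$ has length at most $1$.

Suppose that $\|z\|_u\ge2$. Then $\|\cdot\|_u\ge1$ along this path, so by Lemma 3.1(a) the restriction to $(u,1)$ does not change. The whole increase of $Q$ thus takes place on $(0,u)$, that is,

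$$\|\Psi_\varepsilon(z)\|_u^2\ge\|z\|_u^2+\varepsilon^2/2.$$

For a fixed integer $N\ge42/\varepsilon^2$, the $N$-th iterate consequently satisfies

$$\|z\|_u\ge2\ \Longrightarrow\ \|\Psi_\varepsilon^N(z)\|_u\ge5. \tag{3.6}$$

*Step III.* The map $\Psi_\varepsilon^N$ is obtained by following successively, for time $\varepsilon$, the gradients of finitely many $C_b^\infty$ functions $p_1,\dots,p_L$. Choose smooth functions $\beta_i\ge0$ of integral $\varepsilon$, with consecutive disjoint compact supports in $(0,1)$. Put $G(t,z):=\sum_i\beta_i(t)p_i(z)$. The flow of $\dot z=\nabla_zG(t,z)$ from time $0$ to time $1$ is then $\Psi_\varepsilon^N$.

Let $K\ge1$ bound $|G|$, $\|DG\|$ and $\|D^2G\|$, and put $\eta:=e^{-K}$. If $z$ satisfies (3.4), Gronwall's inequality gives $\|z(1)-\Psi_\varepsilon^N(z(0))\|\le\eta e^K=1$. Together with (3.6), this proves the lemma. $\square$

From now on $d$, $G$, $K$ and $\eta$ are fixed. When $\omega$ is not an Osgood modulus, rescaled copies of $G$ at all small scales fit into a finite time interval. They form a barrier that no solution can cross.

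**Lemma 3.3.** *Let $\omega$ be a modulus with $\omega(1)\le1$ and $\int_0^1dr/\omega(r)<+\infty$. Let $a\in(0,1]$ and $T>0$. There exist a $C^1$ function $V$ on $\mathbb R\times E$ and an even function $b:\mathbb R\to[0,a]$, positive and nondecreasing on $(0,+\infty)$, such that:*

*(a) $V(t,z)=0$ for $|t|\ge T$, and $V$ is of class $C_b^\infty$ on $\{|t|>\tau\}$ for each $\tau>0$;*

*(b) $|V|\le Ka$, $\|\nabla V(t,z)\|\le Kb(t)$, and $[\nabla V]_\omega\le4Ka$;*

*(c) no $C^1$ curve $z$ satisfies*

$$\|\dot z(t)-\nabla_zV(t,z(t))\|\le\eta\,b(t) \tag{3.7}$$

*for all $t$ in a neighborhood of $0$.*

**Proof.** For $k\ge0$ put

$$r_k:=2^{-k},\qquad \ell_k:=\frac{r_k}{a\,\omega(r_k)}\ge r_k,\qquad T_k:=\sum_{i\ge k}\ell_i.$$

Since $r_k/\omega(r_k)\le2\int_{r_k/2}^{r_k}dr/\omega(r)$, the numbers $T_k$ are finite and decrease to $0$. Define $b(0):=0$, $b(t):=a\omega(r_k)$ for $T_{k+1}<|t|\le T_k$, and $b(t):=a\omega(1)$ for $|t|>T_0$.

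Choose $k_0$ with $T_{k_0}\le T$, and let $e\in E$ be a nonzero constant function. Set

$$W_k(t,z):=\frac{r_k^2}{\ell_k}\,G\Big(\frac{t-T_{k+1}}{\ell_k},\frac z{r_k}\Big),\qquad V(t,z):=\sum_{k\ge k_0}\big(W_k(t,z)-W_k(-t,z-e)\big).$$

Since $\ell_k\ge r_k$, we have

$$|W_k|\le Ka\,r_k\omega(r_k),\qquad\|DW_k\|\le Ka\,\omega(r_k),\qquad\|D^2W_k\|\le Ka\,\omega(r_k)/r_k.$$

By (2.1), the last two bounds give $[\nabla W_k]_\omega\le2Ka$. The functions $W_k(t,z)$ and $W_k(-t,z-e)$ are supported in pairwise disjoint time intervals, and they tend to zero uniformly together with their gradients. Hence $V$ is $C^1$. For any two points, at most two of these functions contribute to the difference of the values of $\nabla V$. Assertions (a) and (b) follow.

Suppose now that $z$ satisfies (3.7) on $[-T_l,T_l]$ for some $l\ge k_0$. For each $k\ge l$, the curve $t\mapsto r_k^{-1}z(T_{k+1}+\ell_kt)$ satisfies (3.4). Lemma 3.2 gives, for every $u$,

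$$\|z(T_{k+1})\|_u\ge4r_{k+1}\ \Longrightarrow\ \|z(T_k)\|_u\ge4r_k. \tag{3.8}$$

If $\|z(0)\|_u>0$, then by continuity the left inequality in (3.8) holds for all large $k$. Descending induction yields $\|z(T_l)\|_u\ge4r_l$. But $\|z(T_l)\|_u\to0$ as $u\downarrow0$. Therefore

$$\|z(0)\|_u=0\quad\text{for all small }u>0.$$

The curve $t\mapsto z(-t)-e$ also satisfies (3.7) on $[0,T_l]$. The same argument gives $\|z(0)-e\|_u=0$ for all small $u>0$. Hence $\|e\|_u=0$ for some $u>0$, a contradiction. $\square$

We now place such barriers along a dense family of level sets of a given function.

**Theorem 3.1.** *Let $H$ be a separable infinite-dimensional Hilbert space, let $U\subset H$ be open, and let $f:U\to\mathbb R$ be locally $C_b^\infty$. Let $\omega$ be a modulus with $\int_0^1dr/\omega(r)<+\infty$. For every $\varepsilon>0$ there exists $h\in C^{1,\omega}(H)$ with*

$$\|h\|_{1,\omega}\le\varepsilon,\qquad\|\nabla h(x)\|\le\varepsilon\|\nabla f(x)\|\quad(x\in U),$$

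*such that every trajectory of $f+h$ in $U$ is constant.*

**Proof.** We may assume that $\omega(1)\le1$ and that $\nabla f\not\equiv0$. Fix $0<\delta\le\min\{\varepsilon,1/10\}$. In this proof, $O(\delta)$ denotes a quantity whose norm is at most an absolute constant times $\delta$. We take $\delta$ small enough, in terms of $K$ and $\eta$ only, for the last estimate of Step III.

*Step I: balls and levels.* For an open ball $B$, let $kB$ be the concentric ball with $k$ times its radius. Each noncritical point $c$ of $f$ is the center of a ball $B$ such that $4B\subset U$, $f$ is $C_b^\infty$ on $4B$, and

$$\|\nabla f-\nabla f(c)\|\le\delta\|\nabla f(c)\|\quad\text{on }4B. \tag{3.9}$$

By separability, countably many of these balls cover $\{\nabla f\ne0\}$. Choose a sequence of pairs $(B_j,q_j)_{j\ge1}$, where the $B_j$ belong to this cover and the reals $q_j$ are pairwise distinct, such that $\{q_j:B_j=B\}$ is dense in $\mathbb R$ for each ball $B$ of the cover. Let $\gamma_j$ be the norm of $\nabla f$ at the center of $B_j$.

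*Step II: the perturbation.* We construct inductively functions $h_j$, together with functions $b_j$ given by Lemma 3.3, such that:

- (P1) $\|h_j\|_{1,\omega}\le2^{-j}\delta$, and $\|\nabla h_j\|\le2^{-j}\delta\|\nabla f\|$ on $U$;
- (P2) $h_j$ is $C_b^\infty$ on $\{x\in U:|f(x)-q_j|>\tau\}$ for every $\tau>0$;
- (P3) $\|\nabla h_j(x)\|\le2^{-j}\delta\gamma_i\,b_i\big((f(x)-q_i)/\gamma_i\big)$ for all $x\in U$ and $i<j$.

Suppose this has been done for all indices less than $j$. Write $B,q,\gamma$ for $B_j,q_j,\gamma_j$, and let $\gamma\nu$ be the gradient of $f$ at the center of $B$, so that $\|\nu\|=1$. Put $F:=f+\sum_{i<j}h_i$. By (3.9) and (P1),

$$\|\gamma^{-1}\nabla f-\nu\|\le\delta,\qquad\|\gamma^{-1}\nabla F-\nu\|\le3\delta\quad\text{on }4B. \tag{3.10}$$

In particular, $\langle\nabla f,\nabla F\rangle\ge\gamma^2/2$ there. Since $q\ne q_i$ for $i<j$, (P2) shows that $F$ is $C_b^\infty$ on $4B\cap\{|f-q|<2\tau\}$ for some $\tau>0$.

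Using smooth cutoff functions of the distance to the center of $B$ and of $f-q$, we obtain $C_b^\infty$ mappings $\theta:H\to\mathbb R$ and $Z:H\to H$ such that

$$\theta=\frac{f-q}{\gamma}\ \text{ on }3B,\qquad Z=\frac{\nabla F}{\langle\nabla\theta,\nabla F\rangle}\ \text{ on }3B\cap\{|f-q|<\tau\}. \tag{3.11}$$

Let $\varphi_t$ be the flow of $Z$. Let $\Lambda:H\to E$ be the orthogonal projection onto $\nu^\perp$ followed by a linear isometry of $\nu^\perp$ onto $E$. Thus $\Lambda\nu=0$ and $\Lambda\Lambda^*=I$. Define

$$w(x):=\Lambda\,\varphi_{-\theta(x)}(x),\qquad\Phi(x):=(\theta(x),w(x)).$$

Since $Z$ and $\theta$ are $C_b^\infty$, the variational equations of the flow and Gronwall's inequality show that every derivative of $\Phi$ of positive order is bounded on $H$.

Take $\zeta\in C_b^\infty(H)$ equal to $1$ on $B$ and to $0$ outside $2B$. Let $V$ and $b_j$ be given by Lemma 3.3, for parameters $a$ and $T$ to be chosen, and put

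$$h_j:=\gamma\,\zeta\cdot(V\circ\Phi).$$

Property (P2) follows from Lemma 3.3(a). We have

$$\nabla h_j=\gamma(V\circ\Phi)\nabla\zeta+\gamma\zeta\,D\Phi^*(\nabla V\circ\Phi).$$

By (2.1), a bounded Lipschitz mapping has a multiple of $\omega$ as a modulus of continuity. Lemma 3.3(b) and (2.1) thus give $\|h_j\|_{1,\omega}\le Ca$, with $C$ independent of $a$ and $T$.

The function $h_j$ is supported in $\overline{2B}\cap\{|f-q|\le\gamma T\}$. Choose $T$ so that $\gamma T\le|q-q_i|/2$ for all $i<j$. On this support, $\|\nabla f\|$ and the finitely many functions $b_i((f-q_i)/\gamma_i)$, $i<j$, are bounded below by a positive constant. Hence (P1) and (P3) hold when $a$ is small enough. This completes the induction.

By (P1), the function $h:=\sum_jh_j$ belongs to $C^{1,\omega}(H)$ and satisfies the two bounds of the theorem. Also, (3.10) holds with $f+h$ in place of $F$.

*Step III: every trajectory is constant.* Suppose not. Reversing time, we get a nonconstant $C^1$ solution of $\dot x=\nabla(f+h)(x)$ in $U$. Since $\|\nabla h\|\le\delta\|\nabla f\|$, it passes through a noncritical point of $f$. It therefore stays in some ball $B$ of the cover during an open time interval. On that interval $f(x(\cdot))$ has a positive derivative, by (3.10). So the curve crosses a level $q_j$ with $B_j=B$, at some point $x_*\in B$. We use the notation of Step II for this index $j$.

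Near $x_*$ we have $\langle\nabla\theta,Z\rangle=1$. Hence $\theta(\varphi_t(x))=\theta(x)+t$, and so $w(\varphi_t(x))=w(x)$, for $x$ near $x_*$ and $t$ small. By (3.11), this gives

$$Dw\,\nabla F=0\quad\text{near }x_*. \tag{3.12}$$

Since $\theta(x_*)=0$, we also have

$$Dw(x_*)\xi=\Lambda\big(\xi-\langle\nabla\theta(x_*),\xi\rangle Z(x_*)\big).$$

By (3.10), both $\nabla\theta$ and $Z$ equal $\nu+O(\delta)$ near $x_*$. Thus $Dw=\Lambda+O(\delta)$ at $x_*$, and by continuity also near $x_*$. Consequently

$$Dw\,\nabla\theta=O(\delta),\qquad Dw\,Dw^*=I+O(\delta)\quad\text{near }x_*. \tag{3.13}$$

Put $R:=\sum_{i>j}h_i$. By (P3), $\|\nabla R\|\le\delta\gamma\,b_j(\theta)$ on $B$. Since $\zeta=1$ on $B$, we have there

$$\gamma^{-1}\nabla(f+h)=\gamma^{-1}\nabla F+\partial_tV(\theta,w)\,\nabla\theta+Dw^*\nabla_zV(\theta,w)+\gamma^{-1}\nabla R.$$

Parametrize the curve near $x_*$ by $t=\theta(x)$, which ranges over a neighborhood of $0$. Its velocity becomes $\sigma\gamma^{-1}\nabla(f+h)$, where

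$$\sigma:=\langle\nabla\theta,\gamma^{-1}\nabla(f+h)\rangle^{-1}=1+O(\delta).$$

By (3.12), the $C^1$ curve $z(t):=w(x(t))$ satisfies

$$\dot z=\sigma\big(\partial_tV\,Dw\,\nabla\theta+Dw\,Dw^*\nabla_zV+\gamma^{-1}Dw\,\nabla R\big).$$

From (3.13) and Lemma 3.3(b) we conclude that, for $t$ near $0$,

$$\|\dot z(t)-\nabla_zV(t,z(t))\|\le C_0\,\delta K\,b_j(t),$$

where $C_0$ is an absolute constant. For $\delta\le\eta/(C_0K)$ this contradicts Lemma 3.3(c). $\square$

**Corollary 3.1.** *Let $H$ be any infinite-dimensional Hilbert space, and let $\omega$ be a modulus with $\int_0^1dr/\omega(r)<+\infty$. There is a Lipschitz function $f\in C^{1,\omega}(H)$ that has no trajectory. In particular, there is a function on $H$ that has no trajectory and is of class $C^{1,s}$, hence $s$-lower regular, for every $s\in(0,1)$.*

**Proof.** Let $H_0$ be a closed separable infinite-dimensional subspace of $H$. Apply Theorem 3.1, with $\varepsilon=1/2$, to a linear functional of norm one on $H_0$. The perturbed function $f_0$ satisfies $1/2\le\|\nabla f_0\|\le3/2$, so it has no constant trajectory either. Let $P$ be the orthogonal projection onto $H_0$ and put $f:=f_0\circ P$. The projection of a trajectory of $f$ would be a trajectory of $f_0$, so $f$ has none.

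For the last assertion, take $\omega(r)=r\log^2r$ on $(0,e^{-2}]$, extended by a constant for $r\ge e^{-2}$. This modulus is not Osgood, and $\omega(r)\le C_sr^s$ for each $s\in(0,1)$. $\square$

**Remark.** For this function, no sequence of explicit or implicit Euler polygons with step sizes tending to zero converges uniformly on an interval, since the limit would be a trajectory. There is no curve of maximal slope in the sense of [1] either, because for a $C^1$ function such curves are trajectories. $\square$

**Remark.** Coercivity does not restore existence. In the spirit of Shkarin's counterexample to Rolle's theorem [21], consider on $L^2(0,1)$ the coercive polynomial

$$p(x):=(\|x\|^2-1)^2+\int_0^1\big(4u\,x(u)^2+u\,x(u)\big)\,du.$$

A critical point would satisfy $x(u)=-u/(8u+\lambda)$ with $\lambda=4(\|x\|^2-1)\ge-4$. If $\lambda<0$, this function is not in $L^2$. If $\lambda\ge0$, then $|x|\le1/8$, which forces $\lambda<0$. So $p$ has no critical point, and Theorem 3.1 gives a coercive function $p+h$ with no trajectory. $\square$

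## 4 Evolution problems and Osgood's condition

We say that $(C(t))_{t\in[0,T]}$ is an *$\omega(\cdot)$-regular moving set* if the sets $C(t)$ are $\omega(\cdot)$-regular with a common coefficient and $t\mapsto C(t)$ is Lipschitz for the Hausdorff distance. A solution of the associated *sweeping process* is an absolutely continuous curve such that

$$x(t)\in C(t)\ \text{ for all }t,\qquad\dot x(t)\in-N^C(C(t),x(t))\ \text{ for almost every }t. \tag{4.1}$$

We need the following form of Osgood's classical estimate.

**Lemma 4.1.** *Let $\omega$ be an Osgood modulus and let $\Gamma,\varepsilon>0$. There is $\kappa>0$ with the following property. If $y:[0,T]\to H$ is absolutely continuous, $y(0)=0$, and*

$$\langle\dot y,y\rangle\le\gamma(t)\big(\Omega(\|y\|)+\kappa\big)\quad\text{a.e.},$$

*where $\gamma\ge0$ and $\int_0^T\gamma\le\Gamma$, then $\sup\|y\|\le\varepsilon$.*

**Proof.** The function $\Theta(\xi):=\int_0^{\sqrt\xi}r\,dr/(\Omega(r)+\kappa)$ is $C^1$ on $[0,+\infty)$, and the derivative of $\Theta(\|y\|^2)$ is at most $\gamma$. Hence $\Theta(\|y\|^2)\le\Gamma$. As $\kappa\downarrow0$, $\Theta(\varepsilon^2)$ increases to $\int_0^\varepsilon dr/\omega(r)=+\infty$. It suffices to choose $\kappa$ with $\Theta(\varepsilon^2)>\Gamma$. $\square$

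**Proposition 4.1.** *Let $H$ be a Hilbert space and let $\omega$ be an Osgood modulus.*

*(a) If $f$ is $\omega(\cdot)$-lower regular on $\mathcal O$ and $x_0\in\mathcal O\cap\operatorname{dom}f$, then for some $T>0$ there is a unique trajectory $x:[0,T]\to\mathcal O$ of $f$ with $x(0)=x_0$.*

*(b) For every $\omega(\cdot)$-regular moving set on $[0,T]$ and every $x_0\in C(0)$, problem (4.1) has a unique solution with $x(0)=x_0$.*

**Proof.** (a) Choose $R>0$ such that $S:=x_0+R\mathbb B\subset\mathcal O$ and $f\ge f(x_0)-1$ on $S$. Put $T:=R^2/4$ and, for an integer $N\ge1$, $\tau:=T/N$.

Start from $p_0:=x_0$. Given $p_k$, apply Ekeland's principle on $S$ to $f+\|\cdot-p_k\|^2/(2\tau)$, with initial point $p_k$ and parameter $\tau$, to obtain $p_{k+1}$. Then

$$f(p_{k+1})+\frac{\|p_{k+1}-p_k\|^2}{2\tau}\le f(p_k),\qquad\text{so}\qquad\sum_{k<N}\frac{\|p_{k+1}-p_k\|^2}{\tau}\le2.$$

Hence $\|p_k-x_0\|\le\sqrt{2T}<R$ for $k\le N$, and the points $p_k$ are interior to $S$. The sum rule provides $\xi_{k+1}\in\partial_Cf(p_{k+1})$ with

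$$\|\xi_{k+1}+(p_{k+1}-p_k)/\tau\|\le\tau. \tag{4.2}$$

Let $x_N$ be the piecewise affine curve with $x_N(k\tau)=p_k$. On $(k\tau,(k+1)\tau]$ put $y_N:=p_{k+1}$ and $v_N:=\xi_{k+1}$. Then

$$(\dot x_N)\text{ is bounded in }L^2,\qquad\|x_N-y_N\|_\infty\to0,\qquad\|\dot x_N+v_N\|_\infty\to0. \tag{4.3}$$

Adding two instances of (2.2) gives the hypomonotonicity inequality

$$\langle v_N-v_M,y_N-y_M\rangle\ge-c(2+\|v_N\|+\|v_M\|)\,\Omega(\|y_N-y_M\|).$$

By (4.3) and the uniform continuity of $\Omega$ on bounded intervals, there are reals $\kappa_{N,M}$, tending to $0$ as $N,M\to\infty$, such that almost everywhere

$$\langle\dot x_N-\dot x_M,x_N-x_M\rangle\le(c+1)(2+\|v_N\|+\|v_M\|)\big(\Omega(\|x_N-x_M\|)+\kappa_{N,M}\big). \tag{4.4}$$

By Lemma 4.1, $(x_N)$ converges uniformly to a curve $x$ in $S$. This curve is absolutely continuous, and $v_N\to-\dot x$ weakly in $L^2$. Along a subsequence, $\|v_N(\cdot)\|$ converges weakly in $L^2$ to some function $g$.

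Let $t\in(0,T)$ be a Lebesgue point of $\dot x$ and of $g$, and let $y\in\mathcal O\cap\operatorname{dom}f$. Write (2.2) for $y$, $y_N$ and $v_N$, and average it over $[t,t+\rho]$. Letting $N\to\infty$ and using Fatou's lemma, we obtain

$$f(y)\ge\frac1\rho\int_t^{t+\rho}\Big(f(x)-\langle\dot x,y-x\rangle-c(1+g)\,\Omega(\|y-x\|)\Big).$$

Letting $\rho\downarrow0$ and using lower semicontinuity gives

$$f(y)\ge f(x(t))-\langle\dot x(t),y-x(t)\rangle-c(1+g(t))\,\Omega(\|y-x(t)\|).$$

Thus $f(x(t))$ is finite and $-\dot x(t)$ is a Fréchet subgradient of $f$ at $x(t)$. So $x$ is a trajectory.

If $\widehat x$ is another trajectory in $\mathcal O$ starting at $x_0$, then (2.2) shows that Lemma 4.1 applies to $x-\widehat x$, with $\gamma=c(2+\|\dot x\|+\|\dot{\widehat x}\|)$ and every $\kappa>0$. Hence $x=\widehat x$.

(b) Let $L$ be a Lipschitz constant of $C(\cdot)$, and put $\tau:=T/N$ and $p_0:=x_0$. Given $p_k\in C(k\tau)$, apply Ekeland's principle on $C((k+1)\tau)$ to $\|\cdot-p_k\|^2/(2\tau)$, starting from a point within distance $(L+1)\tau$ of $p_k$. We obtain $p_{k+1}$ with $\|p_{k+1}-p_k\|\le(L+1)\tau$, and $\xi_{k+1}\in N^C(C((k+1)\tau),p_{k+1})$ satisfying (4.2).

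Define $x_N,y_N,v_N$ as before. Then (4.3) holds and the $v_N$ are uniformly bounded. For $y\in H$ and $t\in(k\tau,(k+1)\tau]$, some point of $C((k+1)\tau)$ lies within distance $D:=\operatorname{dist}(y,C(t))+(L+1)\tau$ of $y$. So (2.3) gives

$$\langle v_N(t),y-y_N(t)\rangle\le\|v_N(t)\|\big(D+c\,\Omega(\|y-y_N(t)\|+D)\big). \tag{4.5}$$

Take $y=y_M(t)$, whose distance to $C(t)$ is at most $LT/M$, and add the inequality with $N$ and $M$ exchanged. This gives (4.4) again. Hence $x_N$ converges uniformly to a Lipschitz curve $x$ with $x(t)\in C(t)$, and $v_N\to-\dot x$ weakly in $L^2$.

Let $t\in(0,T)$ be a Lebesgue point of $\dot x$ and let $y\in C(t)$. Average (4.5) over $[t,t+\rho]$, where $D\le L\rho+(L+1)\tau$. Let $N\to\infty$ and then $\rho\downarrow0$. We get

$$\langle-\dot x(t),y-x(t)\rangle\le c'\,\Omega(\|y-x(t)\|),$$

with $c'$ independent of $y$. So $-\dot x(t)$ is a Fréchet normal to $C(t)$ at $x(t)$, and $x$ solves (4.1). Uniqueness follows from (2.3) and Lemma 4.1, as in (a). $\square$

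We can now state the characterization.

**Theorem 4.1.** *Let $H$ be an infinite-dimensional Hilbert space and let $\omega$ be a (concave) modulus. The following are equivalent:*

*(a) $\int_0^1dr/\omega(r)=+\infty$;*

*(b) every function that is $\omega(\cdot)$-lower regular on an open convex set $\mathcal O\subset H$ has a unique local trajectory starting from each point of $\mathcal O$ at which it is finite;*

*(c) every function in $C^{1,\omega}(H)$ has at least one trajectory;*

*(d) for every $\omega(\cdot)$-regular moving set in $H$, the sweeping process has a solution starting from each point of $C(0)$.*

**Proof.** Proposition 4.1 shows that (a) implies (b) and (d). Clearly (b) implies (c), and (c) implies (a) by Corollary 3.1.

It remains to show that (d) fails when (a) fails. Let $f$ be the function of Corollary 3.1. In $H\times\mathbb R$, which is linearly isometric to $H$, put

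$$C(t):=\operatorname{epi}f+(0,t)=\{(x,y):y\ge f(x)+t\}.$$

The Clarke normal cone is $\mathbb R_+(\nabla f(x),-1)$ at a boundary point $(x,y)$, and $\{0\}$ at an interior point. For a boundary point $(x,y)$ and any $(x',y')\in C(t)$,

$$\langle\nabla f(x),x'-x\rangle-(y'-y)\le\langle\nabla f(x),x'-x\rangle-f(x')+f(x)\le[\nabla f]_\omega\,\Omega(\|x'-x\|).$$

So $C(\cdot)$ is an $\omega(\cdot)$-regular moving set.

Suppose that $(x(\cdot),y(\cdot))$ solves (4.1) on some interval $[0,T]$, $T>0$, and starts on the boundary of $C(0)$. Put $\phi(t):=y(t)-f(x(t))-t$, so that $\phi\ge0$ and $\phi(0)=0$. Almost everywhere we have $\dot x=-\mu\nabla f(x)$ and $\dot y=\mu$, where $\mu\ge0$ and $\mu=0$ on $\{\phi>0\}$. Therefore

$$\dot\phi=\mu(1+\|\nabla f(x)\|^2)-1,\qquad(\phi^2)'=-2\phi\le0.$$

Hence $\phi\equiv0$ and $\mu=(1+\|\nabla f(x)\|^2)^{-1}$. It follows that $x$ and $y$ are $C^1$ and that $\dot y>0$. Taking $y$ as the parameter gives $dx/dy=-\nabla f(x)$, which is impossible because $f$ has no trajectory. $\square$

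**Remark.** The proof shows more than the failure of (d). For every $s<1$ there is a closed domain with $C^{1,s}$ boundary, translated at constant speed, whose sweeping process has no local solution from *any* boundary point. On the other hand, $s$-lower regularity with $s\ge1$ implies the primal lower nice property locally [15], which corresponds to the Osgood modulus $\omega(r)=r$. On an infinite-dimensional Hilbert space, local flows thus exist for all $s$-lower regular functions exactly when $s\ge1$. $\square$
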